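# Bayes without Bernstein at the Meta Level: Short Proofs of Fast Rates in Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riou, Alquier and Chérief-Abdellatif showed that the Gibbs free energy, viewed as a loss on priors, satisfies Bernstein's condition. They deduced that learning a prior from $T$ tasks costs $O(1/T)$. We give short and mutually independent proofs of both results. The first takes one derivative and Taylor's formula, and yields the optimal constant. The second needs no Bernstein condition at the meta level, no optimal prior and no convexity in the prior: it rests on the nonnegativity of the excess risk within a task. It lowers a leading factor from $2$ to $1.05$ and applies to every variational family, which answers a question of these authors. The original proofs tacitly require a lower bound on the inverse temperature. We use a weaker one and show that some such bound is necessary.

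**Keywords:** meta-learning, PAC-Bayes bounds, fast rates, Bernstein's condition, Gibbs posterior, variational inference.

## 1. Introduction

A learner who has met many related problems should need little data for the next one. Baxter (2000) made this precise by drawing the problems, or *tasks*, independently from a common environment. The error on a new task then has two sources: the task supplies only $n$ observations, and the environment is known only through $T$ earlier tasks.

For Bayesian methods, the natural object to carry between tasks is the prior. Pentina and Lampert (2014) proposed to learn it by minimizing a PAC-Bayes bound, an approach developed by Amit and Meir (2018) and Rothfuss et al. (2021), among others. Standard concentration arguments put the cost of this step at $O(1/\sqrt T)$. Riou, Alquier and Chérief-Abdellatif (2023), cited below as [RAC], obtained $O(1/T)$ without any low-noise assumption on the tasks. This paper gives an elementary explanation of that rate.

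## 2. Approach and Contributions

The main result of [RAC] comes in two parts. Their Theorem 3 is a Bernstein condition around the best prior $\pi^*_\alpha$. It is proved by introducing an auxiliary temperature and comparing the Lipschitz and strong convexity constants of the logarithm. Their Theorem 5 is the resulting excess risk bound. It is proved by applying Bernstein's inequality around $\pi^*_\alpha$, and then eliminating $\pi^*_\alpha$ through two uses of a single-task bound. (Our numbering and comments refer to the arXiv text of February 2023. We have not compared it with the 2025 journal text.)

The excess risk bound, however, does not involve $\pi^*_\alpha$. Its benchmark is an oracle who knows the best parameter of every task, and no algorithm beats this oracle on any task. The quantity to be averaged over tasks is therefore bounded and nonnegative, and for such a variable $0\le r\le C$ implies $r^2\le Cr$. This inequality can replace the whole argument around $\pi^*_\alpha$.

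**Overview of the paper:**

- Section 3 fixes the setting and gives the one fact we need about a single task.
- Section 4 proves both parts of the main result and examines the range of temperatures.
- Section 5 extends the excess risk bound to variational approximations.
- Section 6 compares the proofs with earlier work.

Beyond elementary inequalities, the main proofs import only Hoeffding's lemma and the Donsker–Varadhan formula, both stated in Appendix A.

## 3. Problem Definition and Notations

The tasks $P_1,\dots,P_{T+1}$ are distributions on $\mathcal Z$, drawn independently from an environment $\mathcal P$. Task $t$ produces its own sample $\mathcal S_t=(Z_{t,1},\dots,Z_{t,n})$, i.i.d. from $P_t$. The symbol $\mathbb E$ without a subscript averages over all tasks and samples. For a loss $\ell$ on $\mathcal Z\times\Theta$, set

$$R_t(\theta)=\mathbb E_{Z\sim P_t}[\ell(Z,\theta)],\qquad \hat R_t(\theta)=\frac1n\sum_{i=1}^n\ell(Z_{t,i},\theta),\qquad \Delta_t(\theta)=R_t(\theta)-R_t(\theta_t^*),$$

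where $\theta^*_t$ minimizes $R_t$. As in [RAC], all minimizers are assumed to exist and to be measurable.

Fix $\alpha>0$ and write $\lambda=n\alpha$ for the inverse temperature. Given a prior $\pi$ in the set $\mathcal P(\Theta)$ of distributions on $\Theta$, the Gibbs posterior $\rho_t(\pi)$ minimizes

$$\hat{\mathcal R}_t(\rho,\pi)=\mathbb E_{\theta\sim\rho}[\hat R_t(\theta)]+\frac{\mathrm{KL}(\rho\Vert\pi)}{\lambda}$$

over $\rho\in\mathcal P(\Theta)$. By (A.1), the minimum is the free energy

$$L_t(\pi)=\hat{\mathcal R}_t(\rho_t(\pi),\pi)=-\frac1\lambda\log\mathbb E_{\theta\sim\pi}\big[e^{-\lambda\hat R_t(\theta)}\big].\tag{1}$$

The meta-risk of $\pi$ and the risk of the oracle are

$$\mathcal E(\pi)=\mathbb E\,\mathbb E_{\theta\sim\rho_{T+1}(\pi)}[R_{T+1}(\theta)],\qquad \mathcal E^*=\mathbb E[R_{T+1}(\theta^*_{T+1})].$$

### 3.1 Assumptions on the loss

Throughout, $0\le\ell\le C$, so that $\Delta_t$ and $L_t$ take values in $[0,C]$. The following assumption is optional.

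**Assumption 1 (Bernstein's condition within tasks).** For some constant $c>0$, almost every task satisfies

$$\mathbb E_{Z\sim P_t}\big[(\ell(Z,\theta)-\ell(Z,\theta^*_t))^2\big]\le c\,\Delta_t(\theta)\quad\text{for all }\theta\in\Theta.$$

Let $\mathbb I_B\in\{0,1\}$ indicate whether it holds, and put

$$\kappa=1-\frac{\alpha c\,\mathbb I_B}{2(1-C\alpha)},\qquad \varepsilon=\frac{\alpha C^2(1-\mathbb I_B)}{8}.$$

When $\mathbb I_B=1$ we take $\alpha<2/(c+2C)$. This is the range in which $1-C\alpha$ and $\kappa$ are both positive, as the bounds of [RAC] also require. Thus $0<\kappa\le1$.

### 3.2 Learning in Isolation

The next lemma is the classical exponential moment bound for one task, arranged to cover both values of $\mathbb I_B$. Its short proof is in Appendix B.

**Lemma 1.** *Let $b_t=\hat R_t(\theta_t^*)$ if $\mathbb I_B=1$, and $b_t=R_t(\theta^*_t)-\varepsilon$ otherwise. Then $\mathbb E_{\mathcal S_t}[b_t]=R_t(\theta^*_t)-\varepsilon$ and, for every $\theta$,*

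$$\mathbb E_{\mathcal S_t}\big[e^{\lambda(\kappa\Delta_t(\theta)+b_t-\hat R_t(\theta))}\big]\le1 .$$

## 4. Main Results

### 4.1 Bernstein's condition at the meta level

Taylor's formula gives, for all real $u$,

$$e^{-u}=1-u+u^2\phi(u),\qquad \phi(u)=\int_0^1(1-s)e^{-su}\,ds.\tag{2}$$

The function $\phi$ is positive and decreasing. For $u\ge0$ we also have $\phi(u)\ge1/(2+u)$, which is a rearrangement of $\tanh(u/2)\le u/2$.

**Theorem 2.** *Let $\pi^*_\alpha$ minimize $\mathbb E[L_t(\cdot)]$ over $\mathcal P(\Theta)$. For any prior $\pi$, the variable $X=L_t(\pi)-L_t(\pi^*_\alpha)$ satisfies*

$$\mathbb E[X^2]\le c^*\,\mathbb E[X],\qquad\text{where}\quad c^*=\frac1{\lambda\,\phi(\lambda C)}\le C+\frac2{n\alpha}.$$

**Proof.** By (1), $e^{-\lambda L_t}$ is affine in the prior. Hence, for $s\in[0,1]$,

$$\lambda\,\mathbb E\big[L_t((1-s)\pi^*_\alpha+s\pi)-L_t(\pi^*_\alpha)\big]=-\mathbb E\log\big(1-s+se^{-\lambda X}\big).\tag{3}$$

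This function is minimal at $s=0$, so its right derivative there is nonnegative. Since $|X|\le C$, we may differentiate under the expectation, and (2) gives

$$0\le\mathbb E\big[1-e^{-\lambda X}\big]\le\lambda\,\mathbb E[X]-\lambda^2\phi(\lambda C)\,\mathbb E[X^2].\qquad\blacksquare$$

[RAC, Theorem 3] states this inequality with the constant $8eC$. We show in Section 4.3 that $c^*$ is optimal. Theorem 2 therefore contains that statement for every $(n,\alpha,C)$ for which it is true.

### 4.2 PAC-Bayes Bound for Meta-learning

Let $\mathcal M$ be a set of priors, $\mathcal G$ a set of distributions on $\mathcal M$, and $\Lambda\in\mathcal G$. For $\beta>0$, the meta-learner is

$$\hat\Pi=\operatorname*{argmin}_{\Pi\in\mathcal G}\left\{\frac1T\sum_{t=1}^T\mathbb E_{\pi\sim\Pi}[L_t(\pi)]+\frac{\mathrm{KL}(\Pi\Vert\Lambda)}{\beta T}\right\}.\tag{4}$$

For $\mathcal F\subseteq\mathcal P(\Theta)$, define

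$$\Psi(\mathcal F)=\inf_{\Pi\in\mathcal G}\left\{\mathbb E_{P_{T+1}}\mathbb E_{\pi\sim\Pi}\inf_{\rho\in\mathcal F}\left(\mathbb E_{\theta\sim\rho}[\Delta_{T+1}(\theta)]+\frac{\mathrm{KL}(\rho\Vert\pi)}{\alpha n}\right)+\frac{\mathrm{KL}(\Pi\Vert\Lambda)}{\beta T}\right\}+\varepsilon .$$

In this notation, [RAC, Theorem 5] asserts that for $\beta=1/(C+8eC)$,

$$\mathbb E\,\mathbb E_{\pi\sim\hat\Pi}[\mathcal E(\pi)]-\mathcal E^*\le\frac2\kappa\,\Psi(\mathcal F).\tag{5}$$

**Theorem 3.** *If $\beta C<1$ and $2\beta\le n\alpha$, then for every $\mathcal F\subseteq\mathcal P(\Theta)$,*

$$\mathbb E\,\mathbb E_{\pi\sim\hat\Pi}[\mathcal E(\pi)]-\mathcal E^*\le\frac{\Psi(\mathcal F)}{\kappa\,(1-\beta C)}.\tag{6}$$

This implies (5) as soon as $\beta C\le1/2$. For the value of $\beta$ in [RAC], the factor $2$ becomes $1+1/(8e)<1.05$.

**Proof.** Put $\gamma=\kappa(1-\beta C)$. For a fixed prior $\pi$, let

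$$Y_t=Y_t(\pi)=L_t(\pi)-b_t,\qquad r_t=\mathbb E_{\theta\sim\rho_t(\pi)}[\Delta_t(\theta)].$$

Then $0\le r_t\le C$ and $\mathbb E[r_t]=\mathcal E(\pi)-\mathcal E^*$.

*Step 1: change of measure on parameters.* Apply (A.1) to $\rho_t(\pi)$ and $\pi$, and then use Lemma 1:

$$\mathbb E\big[e^{\lambda(\kappa r_t-Y_t)}\big]\le\mathbb E\,\mathbb E_{\theta\sim\pi}\big[e^{\lambda(\kappa\Delta_t(\theta)+b_t-\hat R_t(\theta))}\big]\le1.\tag{7}$$

Since $2\beta\le\lambda$, Jensen's inequality gives $\mathbb E[e^{2\beta(\kappa r_t-Y_t)}]\le1$.

*Step 2: nonnegativity.* From $xy\le(x^2+y^2)/2$ we get

$$e^{-\beta Y_t}\le\tfrac12e^{2\beta(\kappa r_t-Y_t)}+\tfrac12e^{-2\beta\kappa r_t}.$$

Take expectations and use $e^{-2u}\le1-2u(1-u)$ for $u=\beta\kappa r_t\in[0,\beta C]$:

$$\mathbb E\big[e^{-\beta Y_t}\big]\le1-\beta\gamma\,\mathbb E[r_t]\le e^{-\beta\gamma(\mathcal E(\pi)-\mathcal E^*)}.\tag{8}$$

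*Step 3: change of measure on priors.* Let

$$H(\pi)=\beta\gamma T(\mathcal E(\pi)-\mathcal E^*)-\beta\sum_{t=1}^TY_t(\pi).$$

The tasks are independent, so (8) gives $\mathbb E[e^{H(\pi)}]\le1$ for each $\pi$. By (A.1) and Jensen's inequality,

$$\mathbb E\big[\mathbb E_{\pi\sim\hat\Pi}[H(\pi)]-\mathrm{KL}(\hat\Pi\Vert\Lambda)\big]\le\log\mathbb E\,\mathbb E_{\pi\sim\Lambda}\big[e^{H(\pi)}\big]\le0.$$

Dividing by $\beta T$,

$$\gamma\Big(\mathbb E\,\mathbb E_{\pi\sim\hat\Pi}[\mathcal E(\pi)]-\mathcal E^*\Big)\le\mathbb E\left[\frac1T\sum_{t=1}^T\mathbb E_{\pi\sim\hat\Pi}[Y_t(\pi)]+\frac{\mathrm{KL}(\hat\Pi\Vert\Lambda)}{\beta T}\right].$$

The $b_t$ do not depend on $\pi$. By (4), the right side can therefore only increase when $\hat\Pi$ is replaced by a fixed $\Pi\in\mathcal G$. Finally, $L_t(\pi)\le\hat{\mathcal R}_t(\rho,\pi)$ for each $\rho\in\mathcal F$, whence

$$\mathbb E_{\mathcal S_t}[Y_t(\pi)]\le\inf_{\rho\in\mathcal F}\left(\mathbb E_{\theta\sim\rho}[\Delta_t(\theta)]+\frac{\mathrm{KL}(\rho\Vert\pi)}{\alpha n}\right)+\varepsilon.$$

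Averaging over $P_t$ and $\pi\sim\Pi$, and minimizing over $\Pi$, gives (6). $\blacksquare$

### 4.3 The Range of Temperatures

The statements of [RAC] put no lower bound on $n\alpha$, but their proofs need one. The passage to the midpoint prior in their Theorem 3 uses the concavity of $u\mapsto u^{\tau/(n\alpha)}$ with $\tau=1/(2C)$, which requires $n\alpha C\ge1/2$. In that range, Theorem 2 gives $c^*\le5C$.

More generally, $C/c^*=1-(1-e^{-\lambda C})/(\lambda C)$ increases with $\lambda C$. So $c^*\le8eC$ exactly when $n\alpha C\ge x_0$, where $x_0\approx0.095$. For $\beta=1/(C+8eC)$, Theorem 3 asks only for $n\alpha C\ge2/(1+8e)\approx0.088$.

The next two propositions, proved in Appendices C and D, deal with smaller values, which lie outside the reach of the original proof. Part (ii) of Proposition 4 is relevant because [RAC] use the same letter $c$ in Assumption 1 and in $\beta=1/(C+c)$. It shows that if Assumption 1 holds with this common constant $c\ge 8eC$, then (5) needs no lower bound on $\alpha$.

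**Proposition 4.** *Let $\beta C\le1/8$. Inequality (5) holds in each of the following cases:*

*(i) $n\alpha\ge\beta$;*

*(ii) $\mathbb I_B=1$ and $\beta\le1/(C+c)$.*

In general, however, the restrictions cannot be removed.

**Proposition 5.**

*(i) For all $n,\alpha,C$, the constant $c^*$ is optimal. In particular, the constant $8eC$ is invalid when $n\alpha C<x_0$.*

*(ii) For every $\beta>0$, there is a problem with $n=C=1$ and $\mathbb I_B=0$ in which (5) fails for all sufficiently small $\alpha$.*

**Remark 6.** A corrected bound holds for every $\alpha<2\beta/n$, provided $\beta C<1$. Use the Hoeffding case of Lemma 1 with $2\beta/n$ in place of $\alpha$, and run Step 1 with $2\beta$ in place of $\lambda$. This is legitimate because $\mathrm{KL}/(2\beta)\le\mathrm{KL}/\lambda$. The result is (6) with $\kappa=1$ and $\varepsilon=\beta C^2/(4n)$.

## 5. Application of Theorem 3 to Variational Approximations

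Let $\rho_t(\pi,\mathcal F)$ minimize $\hat{\mathcal R}_t(\cdot,\pi)$ over $\mathcal F$, and let $L^{\mathcal F}_t(\pi)$ be the minimum. Define $\hat\Pi(\mathcal F)$ by (4) with $L_t^{\mathcal F}$ in place of $L_t$. Open Question 1 of [RAC] asks which families $\mathcal F$ allow $\hat\Pi(\mathcal F)$ to be used in (5). Under the hypotheses of Theorem 3, all of them do.

**Corollary 7.** *If $\beta C<1$ and $2\beta\le n\alpha$, then (6) holds with $\hat\Pi(\mathcal F)$ in place of $\hat\Pi$, for every $\mathcal F$. The meta-risk $\mathcal E(\pi)$ may be defined with either $\rho_{T+1}(\pi)$ or $\rho_{T+1}(\pi,\mathcal F)$.*

**Proof.** The proof of Theorem 3 uses the definitions of the posterior $\rho_t$ and of $L_t$ only through

$$\hat{\mathcal R}_t(\rho_t,\pi)\le L_t(\pi)\le\inf_{\rho\in\mathcal F}\hat{\mathcal R}_t(\rho,\pi).$$

The first inequality enters in Step 1 and the second in Step 3. Both hold for $L_t^{\mathcal F}$, with either posterior. Although $L_t^{\mathcal F}$ may be unbounded, it is nonnegative. Hence $H$ is bounded above and (A.1) still applies. $\blacksquare$

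**Remark 8.** Bernstein's condition at the meta level can fail for $L^{\mathcal F}_t$, so Corollary 7 could not be reached by extending Theorem 2. Take $n=\alpha=1$, $\Theta=\mathcal Z=\{0,1\}$, $\ell(z,\theta)=|z-\theta|$ and $\mathcal F=\{\delta_0,\delta_1\}$, and let every task be a fair coin. Then

$$L^{\mathcal F}_t(\pi)=\min_\theta\{|Z_{t,1}-\theta|-\log\pi(\theta)\}.$$

If one $\theta$ attains the minimum for both outcomes, the mean is at least $1/2$. Otherwise it is at least $-\frac12\log(\pi(0)\pi(1))\ge\log2>1/2$. So the priors $\delta_0$ and $\delta_1$ are both optimal. The difference of their losses has mean $0$ and second moment $1$.

## 6. Discussion

**Classical ingredients.** Steps 1 and 3 are the usual PAC-Bayes argument (Zhang, 2006; Catoni, 2007), which Alquier et al. (2016) applied to variational approximations within one task. The quadratic bound in Step 2 is the standard control of the lower tail of a nonnegative variable (see Maurer, 2003). Inequalities shaped like (8) underlie the fast rates of Grünwald and Mehta (2020) and Wu et al. (2023).

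**Comparison to [RAC].** The setting, the estimator and the form of both results are theirs. Our proof of the excess risk bound removes the optimal prior, the strong convexity lemma, the meta-level Bernstein condition, Bernstein's inequality across tasks, and the final elimination of $\pi^*_\alpha$. The two displays of Step 2 take their place. Theorem 2 remains of interest when the benchmark is the best prior rather than the oracle.

**Comparison to van Erven et al. (2015) and Mehta (2017).** These papers contain the shortest earlier route we know to a result like Theorem 2. The loss $L_t$ is $\lambda$-exp-concave in the prior, so Mehta's Lemma 1 gives the central condition $\mathbb E[e^{-\lambda X}]\le1$. His Lemma 2, adapted from van Erven et al., converts it into Bernstein's condition with constant $4(C+1/\lambda)$.

Our proof of Theorem 2 shortens this route, and we do not claim its ingredients as new. The derivative is the optimality condition for log-optimal portfolios and for mixtures (Bell and Cover, 1988; Li, 1999). The conversion lemma is replaced by the monotonicity of $\phi$, the device behind Bennett's inequality (see Boucheron et al., 2013), and this makes the constant sharp. The exp-concavity route shortens only the first part of the result of [RAC], whereas Theorem 3 dispenses with that part altogether.

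**Comparison to Guan and Lu (2022), Rezazadeh (2022) and Zakerinia and Lampert (2025).** Splitting the error into a within-task part and an environment part goes back at least to Pentina and Lampert (2014). These three papers combine fast-rate inequalities at the two levels, and Rezazadeh merges the levels before a single use of Markov's inequality. Our proof shares their architecture. Their bounds concern the risk itself, and are fast when the empirical risk is small. We subtract the oracle's risk task by task, through $b_t$. This preserves nonnegativity and leaves $\hat\Pi$ unchanged, so the $1/T$ term is obtained whatever the size of $\mathcal E^*$.

## 7. Conclusion and open problems

The $O(1/T)$ cost of learning a prior follows from the nonnegativity of the within-task excess risk, for exact and variational posteriors alike. Bernstein's condition at the meta level is a separate fact, which comes from first-order optimality. We have not determined the exact value of $n\alpha/\beta$ below which (5) can fail. It would also be useful to extend Step 2 to unbounded losses.

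## Appendix A. Some Useful Formulas

Both statements can be found in Boucheron et al. (2013).

**Donsker–Varadhan formula.** For probability measures $\mu,\nu$ and a bounded measurable function $h$,

$$\mathbb E_\nu[h]-\mathrm{KL}(\nu\Vert\mu)\le\log\mathbb E_\mu[e^h],\tag{A.1}$$

with equality when $d\nu/d\mu\propto e^h$. The inequality extends to any $h$ bounded above: apply it to $\max(h,-k)$ and let $k\to\infty$.

**Hoeffding's lemma.** If $U$ takes values in $[0,C]$, then for all real $a$,

$$\mathbb E\big[e^{a(\mathbb E[U]-U)}\big]\le e^{a^2C^2/8}.\tag{A.2}$$

## Appendix B. Proof of Lemma 1

The value of $\mathbb E_{\mathcal S_t}[b_t]$ is immediate. If $\mathbb I_B=0$, the exponent equals

$$\sum_{i=1}^n\Big(\alpha\big(R_t(\theta)-\ell(Z_{t,i},\theta)\big)-\alpha^2C^2/8\Big),$$

and (A.2) applies to each of these independent terms.

If $\mathbb I_B=1$, let $D_i=\ell(Z_{t,i},\theta)-\ell(Z_{t,i},\theta^*_t)\ge-C$. For $0<a<1/C$ we have $\phi(aD_i)\le e^{aC}/2\le1/(2(1-aC))$. By (2) and Assumption 1,

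$$\mathbb E_{\mathcal S_t}\big[e^{-aD_i}\big]\le1-a\left(1-\frac{ac}{2(1-aC)}\right)\Delta_t(\theta).\tag{B.1}$$

For $a=\alpha$, the right side is at most $e^{-\alpha\kappa\Delta_t(\theta)}$. Multiplying over $i$ proves the lemma. $\blacksquare$

## Appendix C. Proof of Proposition 4

Theorem 3 covers $\lambda\ge2\beta$. For smaller $\lambda$, it suffices by Step 3 to show that

$$\mathbb E[e^{-\beta Y_t}]\le e^{-\beta\kappa\,\mathbb E[r_t]/2}.$$

Put $m=\mathbb E\,\mathbb E_{\theta\sim\pi}[\Delta_t(\theta)]$. By (1), $e^{-\lambda Y_t}=\mathbb E_{\theta\sim\pi}[e^{\lambda(b_t-\hat R_t(\theta))}]$.

Suppose that $\beta\le\lambda<2\beta$, so that $\lambda C\le1/4$. The density of $\rho_t(\pi)$ with respect to $\pi$ is at most $e^{\lambda C}$, hence $\mathbb E[r_t]\le e^{1/4}m$. Lemma 1 and the bound $e^{-u}\le1-\frac78u$ on $[0,\frac14]$ give

$$\mathbb E[e^{-\lambda Y_t}]\le\mathbb E\,\mathbb E_{\theta\sim\pi}\big[e^{-\lambda\kappa\Delta_t(\theta)}\big]\le1-\tfrac78\lambda\kappa m\le e^{-\lambda\kappa\,\mathbb E[r_t]/2}.$$

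Jensen's inequality for the power $\beta/\lambda\le1$ completes case (i).

It remains to treat case (ii) with $\lambda<\beta$. Use Jensen's inequality twice, and then (B.1) with $a=\beta\le1/(C+c)$:

$$\mathbb E[e^{-\beta Y_t}]\le\mathbb E\,\mathbb E_{\theta\sim\pi}\big[e^{\beta(b_t-\hat R_t(\theta))}\big]\le\mathbb E\,\mathbb E_{\theta\sim\pi}\Big[\frac1n\sum_{i=1}^ne^{-\beta D_i}\Big]\le1-\frac{\beta m}2.$$

Inequality (7) holds for every $\lambda$ and implies $\kappa\,\mathbb E[r_t]\le\mathbb E[Y_t]$. Also $\mathbb E[Y_t]\le m$, because $L_t(\pi)\le\hat{\mathcal R}_t(\pi,\pi)$. The required bound follows. $\blacksquare$

## Appendix D. Proof of Proposition 5

**(i)** Take $\Theta=\mathcal Z=\{0,1\}$ and $0<\eta<C$. Set $\ell(0,1)=C$, $\ell(1,0)=\eta$ and $\ell(z,z)=0$. A task is the point mass at $0$ with probability $p$, and the point mass at $1$ otherwise, where

$$p=\frac{e^{\lambda\eta}-1}{e^{\lambda\eta}-e^{-\lambda C}}.$$

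Then $X=L_t(\delta_1)-L_t(\delta_0)$ equals $C$ with probability $p$ and $-\eta$ otherwise, and $\mathbb E[e^{-\lambda X}]=1$. Identity (3), which holds for any pair of priors, and Jensen's inequality show that $\pi^*_\alpha=\delta_0$. By (2), as $\eta\to0$,

$$\mathbb E[X]=\lambda\,\mathbb E[X^2\phi(\lambda X)]=\lambda\phi(\lambda C)\,pC^2+O(\eta^2),\qquad\mathbb E[X^2]=pC^2+O(\eta^2).$$

Since $p/\eta$ has a positive limit, $\mathbb E[X^2]/\mathbb E[X]\to c^*$.

**(ii)** Let $T\ge2$, and let every task be the Bernoulli distribution with parameter $q=(1-T^{-1/2})/2$. Take $\Theta=\{0,1,2\}$ and

$$\ell(z,0)=z,\qquad\ell(z,1)=1-z,\qquad\ell(z,2)=q.$$

The parameters $0$ and $2$ both minimize the risk but have different losses, so $\mathbb I_B=0$. Moreover $\Delta_t(1)=T^{-1/2}$.

Let $\mathcal M=\{\delta_0,\delta_1\}$ and $\mathcal F=\mathcal P(\Theta)$. Let $\Lambda$ be uniform, and let $\mathcal G$ contain all distributions on $\mathcal M$. Choosing for $\Pi$ the point mass at $\delta_0$ bounds the right side of (5) by

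$$\frac{2\log2}{\beta T}+\frac\alpha4.$$

On the other hand, $\rho_t(\delta_j)=\delta_j$ and $L_t(\delta_j)=\ell(Z_{t,1},j)$ for every $\alpha$. Thus $\hat\Pi$ gives mass at least $1/2$ to $\delta_1$ whenever $\sum_{t\le T}Z_{t,1}\ge T/2$. By the central limit theorem for triangular arrays, the probability of this event tends to $\mathbb P(\mathcal N(0,1)\ge1)>0.15$. For large $T$, the left side of (5) is therefore at least $0.07/\sqrt T$.

Fix such a $T$ with $2\log2/(\beta T)\le0.03/\sqrt T$. Then (5) fails for every $\alpha<0.16/\sqrt T$. $\blacksquare$
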